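# Lower bounds and examples for the global convergence of null space tuning with suboptimal feedbacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence guarantee of Song, Li and Han for null space tuning with hard thresholding and suboptimal feedbacks applies to an $M\times N$ matrix only if $M>0.64N$. We study how small $M$ can be if the algorithm, with a fixed support size $t\ge s$, is to recover every $s$-sparse signal from exact data and from every feasible starting point. For every tight frame, and for every matrix when the feedback is switched off, we prove that $M\ge\min\{N/50,(sN^2)^{1/3}/3\}$, whatever $t$ is. This order is attained for fixed $s$, and up to a logarithmic factor in general. For other matrices the feedback can break this barrier. For each fixed $s$ we construct matrices with $O(N^{4/7})$ rows on which the algorithm converges, with $t=O(N^{1/7})$. For $s=t=1$ we reach $O(\sqrt N)$ rows. Order $\sqrt N$ is necessary for every matrix and every linear feedback when $t=s$. For larger $t$ it is necessary under a restricted isometry condition, with feedback parameter at most $N^{1/4}$.

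## I. Introduction

Let $A\in\mathbb R^{M\times N}$ have rank $M<N$. Compressive sensing seeks an $s$-sparse vector $x$ from the data
$$y=Ax .$$
For suitable matrices, convex relaxation and several thresholding algorithms succeed with $M=O(s\ln(eN/s))$ [4].

The null space tuning (NST) algorithms of Li, Liu and Mi [2] alternate between thresholding and projection onto the solution set of $Az=y$. A least-squares feedback returns the discarded tail to the selected support. Song, Li and Han [1] analyzed the cheaper scheme NST+HT+subOptFB, in which a scalar $\lambda^{-1}$ replaces the matrix inverse of the feedback. They proved convergence from every starting point if $\lambda$ is large enough and the preconditioned restricted isometry constant satisfies $\gamma_{3s}<\sqrt2/4$.

The projection $Q=A^*(AA^*)^{-1}A$ has trace $M$, so $\gamma_1\ge 1-M/N$. The hypothesis of [1] therefore forces $M>0.64N$. Related guarantees have the same defect. The conditions of the form $2\gamma^2+\delta^2<1$ for the least-squares feedback [5], [6] force $M>0.29N$. Without feedback, NST is the method of alternating projections, and the condition $\gamma_{2s}<1/2$ of Qiu and Dogandžić [7] and of Hesse, Luke and Neumann [8] forces $M>N/2$.

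Other sufficient conditions come from the theory of iterative hard thresholding. Cartis and Thompson [9] exclude wrong fixed points, and Jain, Tewari and Kar [10] enlarge the support. Liu and Barber [11] show that guarantees of the latter kind are sharp, using specially built objectives. Such counterexamples do not limit what a well-designed matrix can do, and we know of no earlier lower bound polynomial in $N$ that does.

This article asks how far *any* hypothesis on $A$ could reduce $M$, if convergence from every starting point is to be kept. Let $t\ge s$ be the number of selected indices.

1. For tight frames, and for all matrices without feedback, $M\ge c(sN^2)^{1/3}$ is necessary for every $t$ (Theorem 3.1). The order is sharp for fixed $s$, and sharp up to a logarithm in general (Proposition 3.2).
2. For $t=s$, every matrix and every linear feedback need $M\ge c\sqrt N$. For the suboptimal feedback the same holds for every $t$ if $\delta_{t+1}\le1/2$ and $\lambda\le N^{1/4}$ (Theorem 3.3).
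3. With $\lambda=1$, there are matrices that work with $M=O(\sqrt N)$ when $s=t=1$ (Theorem 4.1). For every fixed $s$ there are matrices that work with $M=O(N^{4/7})$ and $t=O(N^{1/7})$ (Theorem 4.2).

The rate proved in [1] is best at $\lambda=\infty$, that is, without feedback. In contrast, the first and third results show that the suboptimal feedback can save a power of $N$ over the best matrix for alternating projections.

We use the following notation. The support of $x$ is $S$, and $e_j$ is a standard unit vector. The restriction of $z$ to $T$ is $z_T$, extended by zero when necessary. Column submatrices are written $A_T$ and principal submatrices $Q_{TT}$. Unmarked norms are Euclidean or spectral. Throughout,
$$P=I-Q,\qquad B=A^*A,\qquad p=M/N .$$

## II. Preliminary results

### A. Problem statements

Fix $t\ge s\geq 1$ and $\lambda\in(0,\infty]$. Starting from a feasible $x^0$, meaning $Ax^0=y$, let $T_k$ index $t$ largest absolute entries of $x^k$, and set
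$$
\text{(NST+HT+subOptFB)}\quad
\begin{cases}
\mu^k_{T_k}=x^k_{T_k}+\lambda^{-1}A_{T_k}^*A_{T_k^c}x^k_{T_k^c},\qquad \mu^k_{T_k^c}=0,\\
x^{k+1}=\mu^k+A^*(AA^*)^{-1}(y-A\mu^k).
\end{cases}\tag{1}
$$
In terms of the error $h^k=\mu^k-x$,
$$x^{k+1}=\mu^k-Qh^k=x+Ph^k.$$
More generally, a *linear feedback* replaces $\lambda^{-1}A_T^*A_{T^c}$ by an arbitrary matrix $\Gamma_T$. The least-squares feedback is $\Gamma_T=(A_T^*A_T)^{-1}A_T^*A_{T^c}$.

**Definition 2.1.** The algorithm is *globally convergent* if $\mu^k\to x$ for every $s$-sparse $x$ and every feasible $x^0$.

All our results hold for every rule of breaking ties in the choice of $T_k$. As usual,
$$\delta_k=\max_{|T|\le k}\|B_{TT}-I\|,\qquad \gamma_k=\max_{|T|\le k}\|Q_{TT}-I\|.$$
We call $A$ a *tight frame* if $AA^*$ is a multiple of $I$, and a *Parseval frame* if $AA^*=I$.

**Lemma 2.2.** Consider any linear feedback.

(a) If $\ker A$ contains a nonzero $(s+t)$-sparse vector, then for some $s$-sparse $x$ the algorithm has a fixed point $\mu\ne x$. In particular, global convergence implies $s+t\le M$.

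(b) Let $\mu$ be supported on $T$, with $|T|=t$, and let $h=\mu-x$. Then $\mu$ is a fixed point if
$$\Psi h:=(Qh)_T+\Gamma_T(Qh)_{T^c}=0,\qquad \min_{i\in T}|\mu_i|>2\|Qh\|_\infty.\tag{2}$$

**Proof.** For (a), write the kernel vector as $\mu-x$ with $\mu$ $t$-sparse and $x$ $s$-sparse, and take $x^0=\mu$. For (b), take the feasible point $x^0=\mu-Qh$. The inequality in (2) gives $T_0=T$, and the equation gives $\mu^0=\mu$. ∎

### B. Properties of the row space

The next lemma is a trace argument of the kind used for the Welch bound.

**Lemma 2.3.** Let $L$ be an index set and $1\le k\le |L|$. There is $\sigma\in\{0,\pm1\}^N$, with exactly $k$ nonzero entries, all in $L$, such that every $g$ in the row space of $A$ satisfies
$$\langle\sigma,g\rangle^2\le \frac{kM}{|L|}\|g_L\|^2 .$$

**Proof.** Let $\Pi$ project $\mathbb R^L$ orthogonally onto the row space of $A_L$. Its $k$ smallest diagonal entries sum to at most $kM/|L|$. This sum is the average of $\|\Pi\sigma_L\|^2$ over all signs on those positions. Choose signs that do not exceed the average, and use $\langle\sigma,g\rangle=\langle\Pi\sigma_L,g_L\rangle$. ∎

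The first assertion below is a case of the Kashin–Tzafriri theorem (see [13]). We obtain an explicit constant by the barrier method of Batson, Spielman and Srivastava [14]; compare Youssef [15].

**Lemma 2.4.** If $4M\le N$, there are a set $L$ of size $2M$ and an index $j\in L$ such that $\|Q_{LL}\|\le12p$ and
$$\max_{l\in L\setminus\{j\}}|g_l|\ge |g_j|/\sqrt{2M}\tag{3}$$
for every $g$ in the row space of $A$.

**Proof.** Let $u_i$ be the columns of $(AA^*)^{-1/2}A$. Their Gram matrix is $Q$, and $\sum_i u_iu_i^*=I$. Put $\tau_k=4(M+k)/N$. We select distinct indices so that the sum $X_k$ of the first $k$ selected matrices $u_iu_i^*$ satisfies
$$X_k\prec\tau_kI,\qquad \operatorname{tr}(\tau_kI-X_k)^{-1}\le N/4 .$$
This holds for $k=0$. Given $X_k$ with $k<2M$, set
$$Y=(\tau_{k+1}I-X_k)^{-1},\qquad \Delta=\operatorname{tr}(\tau_kI-X_k)^{-1}-\operatorname{tr}Y\ge\tfrac4N\operatorname{tr}Y^2 .$$
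The $N$ nonnegative numbers $u_i^*Y^2u_i/\Delta+u_i^*Yu_i$ sum to at most $N/2$. More than $N/2$ indices are unused, so the number is below $1$ for some unused $i$. Select it. Then $u_i^*Yu_i<1$ gives $X_{k+1}\prec\tau_{k+1}I$. By the Sherman–Morrison formula, the new trace is
$$\operatorname{tr}Y+\frac{u_i^*Y^2u_i}{1-u_i^*Yu_i}\le\operatorname{tr}Y+\Delta\le N/4 .$$
After $2M$ steps, $\|Q_{LL}\|=\|X_{2M}\|\le12p$. Lemma 2.3 with $k=1$ gives $j$ with $2g_j^2\le\|g_L\|^2$, which implies (3). ∎

### C. Characters with small sums

The examples use the characters that underlie dual BCH codes, shifted to avoid a given set.

**Lemma 2.5.** Let $G$ be an elementary abelian $2$-group of order $n$, and let $m\ge\sqrt n$ be a power of two. Let $\Sigma$ be a set of characters with $|\Sigma|\sqrt m\le n$ and $|\Sigma|+m\le n$. There are $m$ distinct characters outside $\Sigma$ whose sum has modulus at most $4\sqrt m$ at every nonzero element of $G$.

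**Proof.** Identify $G$ with $\mathbb F_m\times V$, where $V$ is an additive subgroup of $\mathbb F_m$ of order $n/m$. The characters
$$\chi_\xi(u,v)=(-1)^{\operatorname{Tr}(u\xi+v\xi^3)},\qquad \xi\in\mathbb F_m,$$
are distinct. Weil's bound [16, Theorem 5.38] gives $|\sum_\xi\chi_\xi(u,v)|\le2\sqrt m$ for $(u,v)\ne0$. Multiplying them all by one character preserves this bound. For some multiplier, at most $m|\Sigma|/n\le\sqrt m$ of the products lie in $\Sigma$. Replace those by unused characters outside $\Sigma$. The sum changes by at most $2\sqrt m$. ∎

## III. Lower bounds for NST+HT+subOptFB

### A. The main result

**Theorem 3.1.** Suppose that either $A$ is a tight frame and $\lambda$ is arbitrary, or $A$ is arbitrary and $\lambda=\infty$. If (1) is globally convergent for some $t\ge s$, then
$$M\ge\min\Big\{\frac N{50},\ \frac13(sN^2)^{1/3}\Big\}.$$
For tight frames the same bound holds with the least-squares feedback.

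We choose the signal and a wrong estimate together, by minimizing one penalized function. Coordinate exchanges and majorization are familiar tools for such functions [3], [12]. Here a linear term keeps the true coordinates from being selected. A penalty with two levels ensures that all $t$ positions are filled by wrong indices.

**Proof.** Suppose that $p<1/50$ and $p^2M<s/27$. By Lemma 2.2(a), we may assume that $s+t\le M$ and that any $s+t$ columns are independent.

Put $q_i=Q_{ii}\in(0,1]$ and $L=\{i:q_i\le2p\}$. Since $\sum q_i=M$, we have $|L|\ge N/2$. Lemma 2.3 gives a sign vector $\sigma$ with support $S\subset L$, $|S|=s$, such that
$$\langle\sigma,g\rangle^2\le2ps\|g_L\|^2\tag{4}$$
on the row space. Set $w_i=8p$ for $i\in L$ and $w_i=2$ otherwise. Consider
$$\Phi(h)=\|Qh\|^2-2\langle\sigma,h\rangle+\sum_{i\in\operatorname{supp}h\setminus S}w_i,\qquad |\operatorname{supp}h\setminus S|\le t .$$
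The quadratic part is positive definite on each of the finitely many admissible coordinate subspaces, so the minimum is attained. Let $h$ be any minimizer, and put $T=\operatorname{supp}h\setminus S$ and $g=Qh$. Varying the coordinates in $S\cup T$ gives
$$g_S=\sigma_S,\qquad g_T=0.\tag{5}$$

*Step 1: the entries on $T$ are large.* Setting $h_i=0$ for $i\in T$ changes $\Phi$ by $q_ih_i^2-w_i$. This is nonnegative, so
$$|h_i|\ge\sqrt2\quad(i\in T),\qquad |h_i|\ge2\quad(i\in T\cap L).\tag{6}$$

*Step 2: $|T|=t$.* Otherwise we may add $-(g_l/q_l)e_l$ to $h$ for any $l\notin S\cup T$. Minimality then gives $g_l^2\le q_lw_l$, and hence $\|g_L\|^2\le s+8pM$. Since $\langle\sigma,g\rangle=s$, inequality (4) yields
$$s\le2ps+16p^2M<\frac s{25}+\frac{16s}{27}<s,$$
a contradiction.

*Step 3: $|h_i|>|g_l|$ whenever $i\in T\cap L$ and $l\notin T$.* For $l\in S$ this follows from (5) and (6). Suppose that $l\notin S\cup T$ and $|g_l|\ge|h_i|\ge2$. The vector $h-h_ie_i-g_le_l$ is admissible. Passing to it changes $\Phi$ by at most
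$$-2g_l^2+\big(\sqrt{2p}\,|h_i|+|g_l|\big)^2+2\le-0.56\,g_l^2+2<0,$$
which is impossible.

*Step 4: the algorithm stays among the minimizers.* Take $x=-h_S$ and $\mu=h_T$, and apply the algorithm to the feasible point $z=\mu-g$. This point equals $h$ on $T$ and $-g$ elsewhere. Let $T'$ be the selected set, and put $v=z_{T'}$ and $h'=v-x$.

By (5), (6) and Step 2, $z$ has $t$ entries of modulus at least $\sqrt2$, while its entries on $S$ have modulus $1$. Thus $T'\cap S=\emptyset$ and $h'_S=h_S$. By Step 3, $T\cap L\subset T'$. Every index that leaves therefore has the larger weight $2$, so the total penalty does not increase. Moreover, $Q(z-x)=0$ and $v$ is a best $t$-sparse approximation of $z$. Consequently,
$$\|Qh'\|=\|Q(v-z)\|\le\|v-z\|\le\|\mu-z\|=\|Qh\| .$$
Hence $h'$ is also a minimizer, and (5) gives $(Qh')_{T'}=0$.

For a tight frame, $B$ is a multiple of $Q$, so
$$A_{T'}^*A_{T'^c}z_{T'^c}=-(Bh')_{T'}=0 .$$
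The feedback thus vanishes in every case of the theorem. The new estimate is $v$, and the next feasible point is $v-Qh'$. By induction, the run started at $x^0=z$ never selects an index of $S$. Finally, $x\ne0$ because $\langle\sigma,h\rangle=\langle g,h\rangle=\|g\|^2\ge s$. Therefore $\|\mu^k-x\|\ge\|x\|>0$ for all $k$. ∎

The following converse is a routine variant of the fixed-point analysis in [9]. We include it to show that Theorem 3.1 has the right order.

**Proposition 3.2.** Let $A$ be a Parseval frame with $\delta_{2s}(p^{-1/2}A)\le p/8$. Then (1) is globally convergent for $t=s$ and every $\lambda\in[1/2,\infty]$.

**Proof.** Write $h=h^k$, $g=Qh$, $T=T_k$, $J=S\cup T$, $z=x^{k+1}$ and $v=z_{T_{k+1}}$. The feedback is a gradient step of length at most $2$ for $\frac12\|Q(\,\cdot-x)\|^2$ on $T_{k+1}$, and so does not increase this function. Hence
$$\|Qh^{k+1}\|\le\|Q(v-x)\|\le\|v-z\|\le\min\{\|z_{T^c}\|,\|z_{S^c}\|\}.$$
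Here
$$\|z_{T^c}\|^2=\|g\|^2-\|g_T\|^2,\qquad \|z_{S^c}\|^2=\|g\|^2-\|g_J\|^2+\|(h-g)_{T\setminus S}\|^2 .$$
The hypothesis gives $\|(g-ph)_J\|\le p^2\|h\|/8$. If $\|g_T\|\le p^2\|h\|/8$, it follows that
$$\|h_T\|\le \tfrac14p\|h\|,\qquad\|(h-g)_{T\setminus S}\|\le\tfrac38p\|h\|,\qquad\|g_J\|\ge\tfrac78p\|h\|.$$
Use the identity for $z_{S^c}$ in this case, and the identity for $z_{T^c}$ otherwise. Either way,
$$\|Qh^{k+1}\|^2\le\|Qh^k\|^2-p^4\|h^k\|^2/64.$$
Thus $\sum_k\|h^k\|^2<\infty$. ∎

For $N$ a power of two, Lemma 2.5 with $\Sigma=\emptyset$ gives Parseval frames of normalized characters with $\delta_{2s}(p^{-1/2}A)\le8s/\sqrt M$. The proposition applies to them for every power of two $M$ with $16(sN)^{2/3}\le M<N$. So Theorem 3.1 has the exact order for fixed $s$.

A uniformly random Parseval frame has $\delta_{2s}(p^{-1/2}A)\le\delta$ with positive probability when $0<\delta<1$ and $M\ge C\delta^{-2}s\ln(eN/s)$. This is [4, Theorem 9.11] combined with the concentration inequality of [17]. Taking $\delta=p/8$ shows that Theorem 3.1 is off by at most a factor $C\ln^{1/3}(eN/s)$.

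### B. Arbitrary matrices

For a matrix that is not tight, the feedback and the projection use different geometries, and the argument above no longer applies. A weaker bound survives.

**Theorem 3.3.** Suppose that the algorithm is globally convergent.

(i) If $t=s$, then $M\ge\sqrt N/12$ for every matrix and every linear feedback.

(ii) If $t\ge s$, $\delta_{t+1}\le1/2$, and the feedback is that of (1) with $0<\lambda\le N^{1/4}$, then $M\ge\sqrt N/100$.

**Proof.** Suppose that the bound in question fails. Then $4M\le N$, so Lemma 2.4 supplies $L$ and $j$. Also $t\le M$ by Lemma 2.2(a).

(i) Choose $T\subset L$ of size $s$ with $j\in T$. The rows of the matrix $\Psi$ in (2) lie in the row space of $A$. If $\Psi h=0$ for some $h\ne0$ supported on $T$, a signal with sufficiently large entries on $T$ makes $x+h$ a wrong fixed point. So $\Psi_T$ is invertible.

Put $R=\Psi_T^{-1}\Psi$, so that $R_T=I$. Applying (3) to row $j$ of $R$ gives $l\in L\setminus T$ with $|R_{jl}|\ge(2M)^{-1/2}$. Define $h$ by $h_T=Re_l$, $h_l=-1$, and zero elsewhere. Then $\Psi h=0$, and $a:=\|h_T\|_\infty\ge(2M)^{-1/2}$. Therefore
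$$\|Qh\|^2\le12p(1+sa^2)\le36pMa^2<a^2/4 .$$
Choose $i\in T$ with $|h_i|=a$. Let $x_l=1$, let $x$ have sufficiently large entries on $T\setminus\{i\}$, and let it vanish elsewhere. Then $x$ is $s$-sparse and $\mu=x+h$ satisfies (2), a contradiction.

(ii) Minimize $\|Au\|$ over vectors supported in $L$ that have $u_j=-1$ and at most $t$ other nonzero entries. Let $T\subset L\setminus\{j\}$ have size $t$ and contain those other entries, and put $g=Bu$. Then
$$g_T=0,\qquad |g_j|=\|Au\|^2\in[\tfrac12,\tfrac32],\qquad\|u\|^2\le3.$$
By (3), some $l\in L\setminus(T\cup\{j\})$ has $|g_l|\ge1/(2\sqrt{2M})$. For $i\in T$, comparison with $u-u_ie_i-\frac23g_le_l$ gives
$$0\le-\tfrac43g_l^2+\tfrac32\big(u_i^2+\tfrac49g_l^2\big).$$
Hence $|u_i|\ge\frac23|g_l|>0.23/\sqrt M$ for all $i\in T$.

We now correct $u$ to a fixed point. Since $BQ=B$,
$$\lambda\Psi h=(Bh)_T+Z(Qh)_T,\qquad Z=\lambda I-B_{TT}.$$
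As $N>10^4M^2$, we have $\|Z\|\le N^{1/4}$ and $\theta:=12p\|Z\|<0.012/\sqrt M$. The equation
$$(B_{TT}+ZQ_{TT})d=-Z(Qu)_T$$
therefore has a solution $d\in\mathbb R^T$ with $\|d\|\le\sqrt3\,\theta/(\frac12-\theta)<0.05/\sqrt M$. The vector $h=u+d$ satisfies $\Psi h=0$ and $\|h\|\le2$. Moreover,
$$\min_{i\in T}|h_i|>\frac{0.18}{\sqrt M},\qquad\|Qh\|\le2\sqrt{12p}<\frac{0.07}{\sqrt M}.$$
Thus (2) holds for $x=e_j$ and $\mu=h_T$, a contradiction. ∎

The estimate in [1] gives more than convergence, since the error decreases at every step. For fixed $s$, this stronger conclusion requires order $N^{2/3}$ for every matrix.

**Corollary 3.4.** Let $t=s$, and take any matrix and any linear feedback. Suppose that the step $\mu^k\mapsto\mu^{k+1}$ strictly reduces $\|\mu^k-x\|$ for all distinct $s$-sparse vectors $x$ and $\mu^k$. Then
$$24M(\sqrt{2M}+s)\ge N.$$

**Proof.** Given $i\ne l$, let $\mu^k$ have $s-1$ very large entries outside $\{i,l\}$ and vanish elsewhere. Let $x=\mu^k+e_i$, so that $x^{k+1}=\mu^k+Qe_i$. The error can fall below $1$ only if the one remaining position goes to $i$. Hence $|Q_{li}|\le Q_{ii}$.

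Suppose that the asserted inequality fails. Then $4M\le N$, and the hypothesis excludes wrong fixed points. We may thus construct $h$ as in the proof of Theorem 3.3(i). It now satisfies
$$\|Qh\|_\infty\le12p\|h\|_1\le12p(\sqrt{2M}+s)a<a/2,$$
which gives a wrong fixed point as before. ∎

## IV. Examples in which the suboptimal feedback helps

Throughout this section $\lambda=1$.

### A. The construction

Let $G$ be an elementary abelian $2$-group of order $n$. Its elements are called *points*. Let $E$ be a $b\times n$ matrix with orthonormal rows whose row space is spanned by characters of $G$. Its row indices are called *blocks*. Assume that $b\le m$ are powers of two with
$$b\ge\sqrt n,\qquad2b\sqrt m\le n,\qquad2b+m\le n.$$
Two applications of Lemma 2.5 give matrices $W$ and $U$ of normalized characters, with $b$ and $m$ rows, such that the rows of $E$, $W$ and $U$ are together orthonormal. The off-diagonal entries of $W^*W$ and $U^*U$ are bounded by $4\sqrt b/n$ and $4\sqrt m/n$. Every column of $E$ and $W$ has squared norm $b/n$, because $E^*E$ and $W^*W$ project onto spans of $b$ characters.

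For $\alpha>0$, define a matrix whose columns are indexed by points and then blocks:
$$
A=\begin{pmatrix}\kappa U&0\\ Y&I\\ E-W&0\end{pmatrix},\qquad
Y=\alpha E-(1+\alpha)W,\qquad
\kappa^2=\frac{n-(\alpha^2+(1+\alpha)^2+2)b}{m}.
$$
In both examples $\kappa^2>0$. The dimensions are $M=m+2b$ and $N=n+b$.

Fix a block $\ell$. In the orthonormal system formed by row $\ell$ of $E$, row $\ell$ of $W$ and $e_\ell$, the two corresponding rows of $A$ are $(\alpha,-1-\alpha,1)$ and $(1,-1,0)$. They span $(1,1,1)^\perp$. Consequently,
$$
Q=\begin{pmatrix}U^*U+X&-\frac13(E+W)^*\\-\frac13(E+W)&\frac23I\end{pmatrix},\qquad
B=\begin{pmatrix}B_0&Y^*\\Y&I\end{pmatrix}.\tag{7}
$$
Here $X=\frac23(E^*E+W^*W)-\frac13(E^*W+W^*E)$ has entries bounded by $2b/n$, and
$$B_0=\kappa^2U^*U+(\alpha^2+1)E^*E+((1+\alpha)^2+1)W^*W-(\alpha^2+\alpha+1)(E^*W+W^*E).\tag{8}$$
The first three terms of (8) together have diagonal $1$. The first term has off-diagonal entries bounded by $4/\sqrt m$. Note that $\alpha$ changes the feedback but leaves $Q$ unchanged.

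### B. The order $\sqrt N$ is attained for one-sparse signals

In the first example, a block displaces the wrong index. The feedback then makes the block's own entry cancel, which frees the position for the true index.

**Theorem 4.1.** There is an absolute constant $C$ with the following property. For every sufficiently large power of two $r$, there is a matrix with $N=r^2+r$, $M\le C\sqrt N$ and $\delta_2\le1/2$ for which (1) is globally convergent with $s=t=1$ and $\lambda=1$.

**Proof.** Take $n=r^2$, and let the blocks be the $b=r$ cosets of a subgroup of order $r$. Let $H$ be their incidence matrix. Put $\beta=r^{-1/2}$, $E=\beta H$, $\alpha=1$ and $m=Kr$. We first choose a large power of two $K\ge2^{10}$, and then take $r\geq K$ large. Implied constants are absolute.

For points $i,j$ and a block $\ell$, formulas (7) and (8) give
$$
\begin{aligned}
Q_{ij}&=K\beta^2\mathbf 1_{i=j}+O(\beta^2),& Q_{\ell j}&=-\tfrac13\beta H_{\ell j}+O(\beta^2),\\
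|B_{ij}|&\le\beta/8+O(\beta^2)\quad(i\ne j),& B_{\ell j}&=\beta H_{\ell j}+O(\beta^2).
\end{aligned}
$$
All diagonal entries of $B$ are $1+O(\beta^2)$. In particular, $\delta_2=O(\beta)$.

Let $\mu^k=ce_i$ and $z=x^{k+1}=Qx+cPe_i$. If $l$ is selected next, its coefficient is
$$c'=(1-B_{ll})z_l+(Bx)_l .$$
For $x=0$ this gives $|c'|=O(\beta^2)|c|$, and convergence follows. Otherwise we scale so that $x=e_j$. The same formula shows that eventually $|c|\le2$. From the next step on, every estimate $ce_i$ has $c=B_{ij}+O(\beta^2)$. Four cases remain.

1. *$i=j$.* Then $z=e_j+(c-1)Pe_j$, so $j$ is selected again. Also $|c'-1|=|1-B_{jj}|\,|z_j-1|=O(\beta^2)|c-1|$. The iteration converges.
2. *$j$ is a block and $i\ne j$.* Then $c=O(\beta)$ and $z_j=\frac23+O(\beta)$. All other entries are $O(\beta)$, so $j$ is selected.
3. *$j$ is a point of the block $\ell$, and $i\notin\{j,\ell\}$.* Then $|c|\le\beta/8+O(\beta^2)$, so $|z_\ell|\ge\beta/3-\beta/8-O(\beta^2)$. Every other entry has modulus at most $\beta/8+O(K\beta^2)$. Thus $\ell$ is selected.
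4. *$j$ is a point of the block $\ell$, and $i=\ell$.* Then $c=\beta+O(\beta^2)$, so $z_\ell=Q_{\ell j}+c/3=O(\beta^2)$. We have $z_j=K\beta^2+O(\beta^2)$, and every other entry is $O(\beta^2)$. Thus $j$ is selected if $K$ is large.

The first case is therefore reached within two further steps. ∎

### C. Fewer than $N^{2/3}$ measurements for every fixed sparsity

The second example uses the feedback as an amplifier. The blocks through a missing point are selected and amplified. Together they then lift that point above the wrong indices. The blocks are defined by polynomials, as in DeVore's matrices [18], with signs added to make them orthogonal.

**Theorem 4.2.** For every $s\ge1$ there are constants $C_s$ and $r_s$ with the following property. For every power of two $r\ge r_s$, put
$$N=r^7+r^4,\qquad t=2sr .$$
There is a matrix with $M\le C_sN^{4/7}$ rows and $\delta_{3t}\le1/2$ for which (1) is globally convergent with $\lambda=1$.

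**Proof.** *The matrix.* Let $G$ consist of the polynomials $\varphi(\xi)$ of degree at most $6$ over $\mathbb F_r$, so $n=r^7$. For $c\in\mathbb F_r$, let $V_c$ be the subgroup of multiples of $(\xi-c)^3$. The blocks are the cosets of all the $V_c$. There are $b=r^4$ blocks, each containing $r^4$ points. Every point lies in $r$ blocks. Two distinct points share at most two blocks, since their difference has degree at most $6$.

For a coset $\ell$ of $V_c$, put
$$H_{\ell\varphi}=(-1)^{\operatorname{Tr}(c\varphi_6)}\mathbf 1_{\varphi\in\ell},\qquad E=r^{-2}H,$$
where $\varphi_6$ is the coefficient of $\xi^6$. For $c\ne c'$, a nonempty intersection of cosets of $V_c$ and $V_{c'}$ is a translate of $\mathbb F_r\cdot(\xi-c)^3(\xi-c')^3$. On it, $\varphi_6$ takes every value once, so $(-1)^{\operatorname{Tr}((c+c')\varphi_6)}$ sums to zero. The rows of $E$ are therefore orthonormal. For fixed $c$, they span the same space as the characters $(-1)^{\operatorname{Tr}(c\varphi_6)}\chi(\varphi)$ with $\chi$ trivial on $V_c$.

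Apply Section IV-A with $\alpha=\varepsilon r$ and $m=\varepsilon^{-4}r^4$. Then $M=(\varepsilon^{-4}+2)r^4$. We choose $\varepsilon$ to be a small power of $1/2$ depending on $s$, and then take $r$ large. All implied constants below depend only on $s$.

Let
$$\mathbf H=\begin{pmatrix}0&H^*\\H&0\end{pmatrix},\qquad D=\begin{pmatrix}I&0\\0&\frac13I\end{pmatrix}.$$
The entries of $W$ have modulus $r^{-7/2}$, and those of $E^*W$ are bounded by $r^{-9/2}$. The off-diagonal entries of $E^*E$ and $W^*W$ are bounded by $2r^{-4}$ and $4r^{-5}$. Also $4/\sqrt m=4\varepsilon^2r^{-2}$ and $m/n=\varepsilon^{-4}r^{-3}$. Hence (7) and (8) give the entrywise estimates
$$B=I+\frac\varepsilon r\mathbf H+O(\varepsilon^2r^{-2}),\qquad P=D+\frac1{3r^2}\mathbf H+O(\varepsilon^2r^{-2}).\tag{9}$$
In particular, $\delta_{3t}\le3t\cdot2\varepsilon/r\le1/2$.

*The plan.* Say that an estimate with selected set $T$ and error $h$ *has scale $R$* if
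$$\|h_T\|_\infty\le R/r,\qquad\|x_{T^c}\|_\infty\le R .$$
The estimate $\mu^0$ has scale $R$ for some $R>0$. We show that the scale halves within $O(\log r)$ steps, which proves convergence. By homogeneity, assume that $R=1$ at time $0$.

Call an index *near* if it belongs to $S$ or is a block containing a point of $S$. Call it *remote* otherwise. There are at most $s(r+1)<t$ near indices.

Write $(T,h)\mapsto(T',h')$ for one step, and put
$$z=x+Ph,\qquad f=z_{T'}-x,\qquad\zeta=\max_{l\text{ remote}}|z_l| .$$
Feasibility of $z$ gives $h'=-(B-I)f$ on $T'$, while $h'=f=-x$ outside $T'$. Since $T'$ contains a remote index,
$$|z_l|>\zeta\ \Longrightarrow\ l\in T'.\tag{10}$$

*Step 1: the scale persists, and large entries are never lost.* At scale $1$ we have $\|h\|_1\le3s$. By (9),
$$z=x+Dh+\frac1{3r^2}\mathbf Hh+O(\varepsilon^2r^{-2})=x+Dh+O(r^{-2}).\tag{11}$$
Put $a=\|h_T\|_\infty\le1/r$. Then $\zeta\le a+O(r^{-2})$. For $l\in T$ we have $|z_l-x_l|\le a+O(r^{-2})$. For a block $l\notin T$ we have $z_l=\frac23x_l+O(r^{-2})$. So if $l\notin T'$ either belongs to $T$ or is a block, (10) gives
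$$|x_l|\le2a+O(r^{-2})<\tfrac12.\tag{12}$$
It follows that $\|x_{T'^c}\|_\infty\le1$, and then $\|f\|_1=O(1)$ by (11). Using (9) again,
$$h'=-\frac\varepsilon r\mathbf Hf+O(\varepsilon^2r^{-2})\quad\text{on }T'.\tag{13}$$
Thus $\|h'_{T'}\|_\infty=O(\varepsilon/r)\le1/(2r)$, and scale $1$ persists.

By (12), a selected index with $|x_l|>1/2$ stays selected. From time $1$ on, we may use $a=O(\varepsilon/r)$ in (12). Consequently, from time $2$ on, all entries of $h$ and $f$ on blocks are $O(\varepsilon/r)$.

*Step 2: remote entries become small.* Consider times at least $2$, and let $w=\max_{l\text{ remote}}|h_l|$. A remote point lies in at most $2s$ near blocks, and a remote block contains no near point. Each of $h$ and $f$ has at most $t$ nonzero remote entries. So for remote $l$,
$$|(\mathbf Hh)_l|\le tw+O(\varepsilon/r),\qquad|(\mathbf Hf)_l|\le t\zeta+O(\varepsilon/r).$$
Now (11) and (13) give
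$$\zeta\le2w+O(\varepsilon^2r^{-2}),\qquad w'\le2s\varepsilon\zeta+O(\varepsilon^2r^{-2})\le\tfrac12w+O(\varepsilon^2r^{-2}).$$
Since $w\le1/r$, there is $k_0=O(\log r)$ such that
$$w,\ \zeta=O(\varepsilon^2r^{-2})\qquad\text{at all times }k\ge k_0.\tag{14}$$

*Step 3: large entries are found.* Let $k>k_0$, and suppose that $|x_j|>1/2$ and $j\notin T_k\cup T_{k+1}$. By (12), $j$ is a point. Call a block through $j$ *clean* if it is not in $S$ and contains no other point of $S$. At least $r-2s$ blocks through $j$ are clean.

All other points of a clean block are remote. By (13) and (14), at times $k$ and $k+1$ every selected clean block $\ell$ satisfies
$$h_\ell=\frac\varepsilon rH_{\ell j}x_j+O(r^{-2}).\tag{15}$$
Consider the step from $k$ to $k+1$. If a clean block $\ell$ lies in $T_k$, then (11) and (15) give $|z_\ell|\ge\varepsilon/(6r)-O(r^{-2})$. If $\ell\notin T_k$, then (11) and (14) give
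$$z_\ell=-\frac{H_{\ell j}x_j}{3r^2}+O(\varepsilon^2r^{-2}).$$
In both cases $|z_\ell|>\zeta$. Thus every clean block lies in $T_{k+1}$.

Now sum (15) at time $k+1$ over the clean blocks, with signs $H_{\ell j}$. The other blocks through $j$ contribute $O(\varepsilon/r)$ by Step 1. Hence $(\mathbf Hh)_j=\varepsilon x_j+O(1/r)$. As $x_j+h_j=0$, formula (11) yields
$$z_j=\frac{\varepsilon x_j}{3r^2}+O(\varepsilon^2r^{-2}).$$
For small $\varepsilon$ this exceeds $\zeta$ in modulus, so $j\in T_{k+2}$.

Every index with $|x_j|>1/2$ is thus selected by time $k_0+3$, and stays selected. Together with Step 1, this shows that the estimate then has scale $1/2$. ∎

For large $r$, the matrices of Theorems 4.1 and 4.2 have fewer rows than Theorem 3.1 requires. Their global convergence is therefore lost, for every $t\ge s$, if the feedback is switched off or the rows are orthonormalized.

## V. Conclusion

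For tight frames and a fixed support size, no improvement of the hypothesis in [1] can give global convergence with fewer than $c(sN^2)^{1/3}$ measurements. The same holds for alternating projections with any matrix. On suitably designed matrices, the suboptimal feedback lowers the exponent of $N$. For $s=t=1$, the optimal exponent drops exactly from $2/3$ to $1/2$.

For fixed $s\ge2$, with $\lambda=1$, a free choice of $t$ and $\delta_{t+1}\le1/2$, our results place the optimal exponent in $[1/2,4/7]$. We have not closed this gap. The lower bounds concern convergence from every feasible point, so they do not exclude success from a particular starting point. They also do not cover the growing supports of the adaptive algorithm in [1].

## References

[1] Z. Song, S. Li and N. Han, "The convergence guarantee of the iterative thresholding algorithm with suboptimal feedbacks for large systems," arXiv:1711.02377.

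[2] S. Li, Y. Liu and T. Mi, "Fast thresholding algorithms with feedbacks for sparse signal recovery," *Appl. Comput. Harmon. Anal.*, vol. 37, 2014.

[3] T. Blumensath and M. E. Davies, "Iterative thresholding for sparse approximations," *J. Fourier Anal. Appl.*, vol. 14, 2008.

[4] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[5] N. Han, S. Li, Z. Song and H. Wang, "The finite steps of convergence of the fast thresholding algorithms with feedbacks," arXiv:1711.02359.

[6] N. Han, S. Li and Z. Song, "Efficient iterative thresholding algorithms with functional feedbacks and convergence analysis," arXiv:2005.06693.

[7] K. Qiu and A. Dogandžić, "ECME thresholding methods for sparse signal reconstruction," arXiv:1004.4880.

[8] R. Hesse, D. R. Luke and P. Neumann, "Alternating projections and Douglas–Rachford for sparse affine feasibility," *IEEE Trans. Signal Process.*, vol. 62, 2014.

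[9] C. Cartis and A. Thompson, "A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[10] P. Jain, A. Tewari and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," in *Proc. NIPS*, 2014.

[11] H. Liu and R. F. Barber, "Between hard and soft thresholding: optimal iterative thresholding algorithms," arXiv:1804.08841.

[12] A. Beck and Y. C. Eldar, "Sparsity constrained nonlinear optimization: optimality conditions and algorithms," *SIAM J. Optim.*, vol. 23, 2013.

[13] J. A. Tropp, "Column subset selection, matrix factorization, and eigenvalue optimization," in *Proc. SODA*, 2009.

[14] J. Batson, D. A. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers," in *Proc. STOC*, 2009.

[15] P. Youssef, "A note on column subset selection," *Int. Math. Res. Not.*, 2014.

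[16] R. Lidl and H. Niederreiter, *Finite Fields*, 2nd ed. Cambridge University Press, 1997.

[17] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures Algorithms*, vol. 22, 2003.

[18] R. A. DeVore, "Deterministic constructions of compressed sensing matrices," *J. Complexity*, vol. 23, 2007.
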